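\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=24mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round,authoryear]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[proposition]{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\bs}{\beta^*}
\newcommand{\dbs}{\beta^{*\prime}}
\newcommand{\cK}{\mathcal K}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cW}{\mathcal W}
\newcommand{\e}{\mathrm e}
\newcommand{\eps}{\varepsilon}

\title{Last-Iterate Convergence and Exact Rates of\\ Payoff-Gradient Learning in Threshold Pricing Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that symmetric payoff-gradient learning converges in the last iterate in first-price auctions with risk-averse bidders, in Bertrand competition with elastic demand, and in all-pay auctions, and we determine its speed. Bichler, Hierhager and H\"ohener proved convergence for M\"obius pricing games, which exclude these three models, under two restrictions on the learning metric. We remove the M\"obius structure and both restrictions. For every continuous typewise metric the dynamics is well posed, and all trajectories have a common limit if and only if the first-order condition has only one feasible solution. The speed is set by the weakest type. In a first-price auction with value density $f_V$ and the Euclidean metric, the worst-case error decays with exponent exactly $4f_V(0)$ for two bidders. For $n\ge3$ it is asymptotic to $(f_V(0)^{n-1}t)^{-1/(n-2)}$ times a constant given by a scalar differential equation. With a reserve price, and in all-pay auctions, equilibrium is reached in finite time. Finally, for risk-neutral first-price bidders the equilibrium gap at time $t$ is at most $17/(4t)$, whatever the density and the number of bidders. No bound of smaller order holds uniformly.
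\end{abstract}

\section{Introduction}

Equilibrium predictions for auctions and price competition are more credible, and easier to compute, when simple adaptive rules find them. Gradient learning does so in experiments \citep{BFHKS}, although the monotonicity and Minty conditions of the standard theory fail \citep{BLOPW}. \citet{BHH}, henceforth BHH, explained this for \emph{M\"obius pricing games}: when all players share one strategy and each type follows its payoff gradient, the strategy converges uniformly to the unique rest point.

Their Theorem~1 has three limitations. The class excludes risk aversion, elastic demand and all-pay contests. The metric must satisfy a Lipschitz condition and a monotonicity condition. The rates are sharp only in order, and the resulting bound on profitable deviations deteriorates with the number of players. This paper removes all three.

\paragraph{A motivating example: risk-averse bidders.}
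Let $n$ bidders have independent values with distribution $F_V$ and continuous density $f_V\in[f_-,f_+]$ on $[0,1]$, where $f_->0$. Let their utility $\Upsilon$ be increasing, with $\Upsilon(0)=0$ and $\Upsilon'(0)=1$. In a first-price auction, Euclidean gradient learning moves the common bid function $\alpha(t,v)$ according to
\[
\alpha_t=-F_V^{\,n-1}\,\Upsilon'(v-\alpha)+\bigl(F_V^{\,n-1}\bigr)'\,\frac{\Upsilon(v-\alpha)}{\alpha_v}.
\]
Subscripts $t,v,c,z$ denote partial derivatives. This equation is M\"obius only for linear $\Upsilon$. Table~\ref{tab} compares what was known about it with what we prove.

\begin{table}[ht]
\centering\small
\caption{First-price auctions. Errors are uniform distances to equilibrium, in the worst case over initial strategies. Rates are for the Euclidean metric, and $\gamma_n>0$ depends only on $n$.}\label{tab}
\begin{tabular}{@{}lll@{}}
\toprule
 & BHH & This paper\\
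\midrule
Utility & linear & concave and $C^2$\\
Metric & Lipschitz and monotonicity conditions & continuous\\
Error, $n=2$ & exponent between $f_-$ and $8f_+^2/f_-$ & exponent $4f_V(0)$\\
Error, $n\ge3$ & of order $t^{-1/(n-2)}$ & $\sim\gamma_n\,(f_V(0)^{n-1}t)^{-1/(n-2)}$\\
Error with a reserve price & exponential bound & zero after finite time\\
Gap, linear $\Upsilon$, $n\ge3$ & $O(t^{-1/(n-2)})$, depending on $n,f_\pm$ & at most $17/(4t)$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Threshold pricing games.}
We use the procurement coordinates of BHH, $c=1-v$ and $\beta(c)=1-\alpha(1-c)$, in which low actions win. When winning is decided by a threshold in the rivals' types, the payoff gradient has the form
\begin{equation}\label{eq:field}
G[\beta](c)=A\bigl(c,\beta(c)\bigr)-\frac{J\bigl(c,\beta(c)\bigr)}{\beta'(c)} .
\end{equation}
In a M\"obius game, $A$ does not depend on the action and $J$ is affine in it. We allow both to be nonlinear, and $A$ may change sign.

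\paragraph{Results.}
\begin{enumerate}
\item \emph{Convergence.} For every continuous metric, each feasible initial strategy has a unique trajectory. There is a least and a greatest rest point, and global convergence holds exactly when they coincide, as they do in all the models named above (Theorem~\ref{thm:main}).
\item \emph{Exact rates.} The behavior of the coefficients at the type $c=1$ separates three regimes: convergence in finite time, exponential convergence with an exact exponent, and algebraic convergence with an exact leading constant (Theorem~\ref{thm:rates}).
\item \emph{Equilibrium.} If the winner's payoff is increasing and concave in the price, the equilibrium gap is $O(1/t)$, with a constant that does not involve the allocation rule or the type distribution. This order is optimal (Theorem~\ref{thm:gap}). In first-price auctions with $n\ge4$, the guaranteed time to an $\eps$-equilibrium falls from order $\eps^{-(n-2)}$ to order $\eps^{-1}$.
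\end{enumerate}

\paragraph{Method: comparison with a flexible clock.}
The metric changes only the speed at which a type moves. We therefore replace a subsolution $U$ by $\inf_{|\theta-1|\le\eps}U(\theta t,c)$. Because the equation is convex in the slope, this function is a subsolution at every speed close to the original one. At a contact point we may then choose the speed that cancels the metric and gives the singular term the right sign. That infima of subsolutions behave well for convex equations is an idea of \citet{BJ}; see also \citet{Barles}. From BHH we take the viscosity framework and the clipped shifts of the rest point. The use of extremal trajectories is standard for monotone systems \citep{Smith}, and the algebraic rates use the rescaling method of nonlinear diffusion \citep{KV}. The $1/t$ bound measures errors in expected payments, as suggested by payoff equivalence \citep{Myerson}.

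\paragraph{Scope: symmetric self-play.}
Like Theorem~1 of BHH, our results concern one common strategy in continuous time. We do not treat independent learners, and we do not extend the grid algorithm of BHH. Utilities with $\Upsilon'(0)=\infty$ are not covered.

\paragraph{Related work.}
Other guarantees for learning in auctions concern time averages \citep{AB,BDB} or complete information \citep{AZL}. The equilibria of our examples are classical \citep{Holt,Hansen,KM}. For Hamilton--Jacobi equations that are not monotone in the unknown, \citet{IWWY} treat Lipschitz dependence on the unknown, \citet{NY} give stability criteria, and \citet{JYZ} identify sharp exponential rates for discounted equations. The last two papers study coercive Hamiltonians on compact manifolds. Here the Hamiltonian is not coercive, degenerates at a boundary point, and is merely continuous in the unknown.

\section{Threshold pricing games}\label{sec:model}

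\subsection{The payoff field}

A player of type $c\in[0,1]$ chooses an action $z$ against an increasing rival strategy $\beta$. She wins if a statistic $s$ of the rivals' types, with density $g(s\mid c)$, exceeds $x(z)=\beta^{-1}(z)$. The inverse is extended by $0$ and $1$ outside the range of $\beta$. If $\pi^{\rm w}(z,s;c)$ and $\pi^{\rm l}(z,s;c)$ are her payoffs from winning and losing, the Leibniz rule gives \eqref{eq:field} with
\[
A(c,z)=\int_0^c\pi^{\rm l}_z\,g\,ds+\int_c^1\pi^{\rm w}_z\,g\,ds,\qquad
J(c,z)=g(c\mid c)\,(\pi^{\rm w}-\pi^{\rm l})(z,c;c).
\]
Type $c$ chooses from $[\mu(c),C]$. The \emph{anchor} $\mu$ is continuous and weakly increasing, with $\mu(c)<C=\mu(1)$ for $c<1$. Put $R=C-\mu(0)$ and $\cK=\{(c,z):0\le c\le1,\ \mu(c)\le z\le C\}$. A strategy is \emph{feasible} if it is continuous and weakly increasing with graph in $\cK$. Throughout, $v=1-c$.

\subsection{Assumptions}

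\begin{assumption}\label{ass}
The functions $A$ and $J$ are continuous on $\cK$, and:
\begin{enumerate}
\item[(A1)] for some $L$ and all $c$, the functions $A(c,\cdot)$ and $J(c,\cdot)$ are $L$-Lipschitz, and $z\mapsto\e^{Lz}J(c,z)$ is weakly increasing;
\item[(A2)] $J(c,z)>0$ for $z>\mu(c)$, and either (a) $J(c,\mu(c))=0$ for all $c$, or (b) $\mu\in C^1[0,1)$ and $0<J(c,\mu(c))\le A(c,\mu(c))\mu'(c)$ for all $c<1$;
\item[(A3)] there is $\bar z\in C^1[0,1]$ with $\bar z>\mu$ such that, for $c<1$, we have $A(c,z)>0$ exactly when $z<\bar z(c)$.
\end{enumerate}
\end{assumption}

In price competition $\bar z$ is the monopoly price. If $A>0$ for all $c<1$, take $\bar z\equiv C+1$. We write $F=J/A$ on the part of $\cK$ where $c<1$ and $z<\bar z(c)$. A \emph{rest point} is a feasible strategy $\gamma\in C^1[0,1)$ with $A(c,\gamma)\gamma'=J(c,\gamma)$ on $[0,1)$.

An \emph{allocation} is a function $Q\in C^1[0,1]$ such that $Q$ and $q=-Q'$ are positive on $[0,1)$. The main case is $Q(c)=(\int_c^1f)^{n-1}$ for a continuous positive cost density $f$.

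\begin{proposition}[Members]\label{prop:members}
Let $Q$ be an allocation. The following games satisfy Assumption~\ref{ass}.
\begin{enumerate}
\item[(a)] \emph{M\"obius games:} $A=A(c)$ and $J=B(c)(z-\mu(c))$, with $A$ and $B$ continuous on $[0,1]$ and positive on $[0,1)$.
\item[(b)] \emph{Risk aversion and elastic demand:} $\mu(c)=c$ and the payoff is $\Upsilon\bigl((z-c)D(z)\bigr)Q(x(z))$. Here $\Upsilon\in C^2[0,\infty)$ is concave with $\Upsilon(0)=0$ and $\Upsilon'>0$, and $D\in C^2[0,1]$ is positive, weakly decreasing and log-concave.
\item[(c)] \emph{All-pay auctions} with value $1-c$ and bid $1-z$: the payoff is $(1-c)Q(x(z))-(1-z)$, $C=1$, and $\mu\in C^1[0,1)$ is any anchor with $\mu'\ge(1-c)q$. Every continuous weakly increasing $b$ with $b(1)=1$ is feasible for some such anchor.
\end{enumerate}
The function $F(c,\cdot)$ is strictly increasing in (a) and (b), and constant in (c).
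\end{proposition}

BHH also allow $\mu=C$ on a terminal interval of types. These types have a single action, and deleting them gives case (a).

\subsection{Learning dynamics}

A \emph{weight} is a continuous function $\varphi:\cK\to(0,\infty)$, the reciprocal of a typewise Riemannian metric. Let $\varphi_-$ and $\varphi_+$ be its extreme values, and put $a=\varphi A$ and $j=\varphi J$. The dynamics is
\begin{equation}\label{eq:GF}
\beta_t=a(c,\beta)-\frac{j(c,\beta)}{\beta_c}\quad(0\le c<1),\qquad\beta(t,1)=C.\tag{GF}
\end{equation}
BHH require that $\varphi$ be Lipschitz in $z$, their condition (G1), and that $\varphi(c,z)(z-\mu(c))$ be strictly increasing in $z$, their condition (G2). We require neither.

\subsection{Two obstructions}

The comparison proof of BHH needs $j$ to increase in $z$. A decrease, however small, is multiplied by the unbounded factor $1/\beta_c$, so an exponential weight in time cannot absorb it. Such decreases occur above the monopoly price. They also occur in the risk-neutral first-price auction under $\varphi=1-z+\eps$ with $0<\eps<1$, which is the shifted-entropy geometry on bids.

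The second obstruction is that rest points need not be unique. Take $\mu(c)=c$, $J=z-c$ and $A=v\,\chi((1-z)/v)$, where $\chi(u)$ is $(1-u)/u$ truncated to $[\frac12,2]$. Assumption~\ref{ass} holds, and $1-uv$ is a rest point for every $u\in[\frac13,\frac23]$.

\section{Global convergence}

Multiplying \eqref{eq:GF} by the slope removes the singularity. Put
\[
N(c,z,\tau,u)=u^+\bigl(a(c,z)-\tau\bigr)^+-j(c,z),\qquad\cD=(0,\infty)\times[0,1).
\]
The function $N$ is continuous, weakly increasing in $u$ and weakly decreasing in $\tau$.

\begin{definition}[Solution]\label{def}
Let $U$ and $V$ be functions on $[0,\infty)\times[0,1]$ that lie between $\mu$ and $C$. We call $U$ a \emph{subsolution} if it is upper semicontinuous and $N(c,U,\psi_t,\psi_c)\ge0$ at every local maximum of $U-\psi$ relative to $\cD$, for every $\psi\in C^1$. We call $V$ a \emph{supersolution} if it is lower semicontinuous and $N(c,V,\psi_t,\psi_c)\le0$ at every local minimum of $V-\psi$ relative to $\cD$. A \emph{solution from $b$} is both, and equals $b$ at $t=0$.
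\end{definition}

Above the anchor, the first condition says that $\psi_c>0$ and $\psi_t\le a-j/\psi_c$. The second says that $\psi_t\ge a-j/\psi_c$ whenever $\psi_c>0$. For M\"obius games the solutions are therefore those of BHH. Their clause at the anchor is automatic for functions $U\ge\mu$, and their tests at a terminal time follow from fact (S3) in Appendix~\ref{app:main}.

When the rest point is unique we denote it by $\bs$, and we put $\cE(t)=\|\beta(t,\cdot)-\bs\|_\infty$.

\begin{theorem}[Global last-iterate convergence]\label{thm:main}
Let Assumption~\ref{ass} hold and let $\varphi$ be any weight.
\begin{enumerate}
\item[(i)] \emph{Solution.} There is exactly one solution $\beta$ from each feasible $b$, and $\beta(t,\cdot)$ is feasible for all $t$. If $\mu$ is strictly increasing, so is $\beta(t,\cdot)$ for every $t>0$.
\item[(ii)] \emph{Convergence.} There is a least rest point $\gamma^-$ and a greatest rest point $\gamma^+$, and every rest point has positive derivative on $[0,1)$. The solutions $\beta^-$ from $\mu$ and $\beta^+$ from $C$ enclose all solutions and converge uniformly to $\gamma^-$ and $\gamma^+$. Hence all solutions converge uniformly to one limit if and only if the rest point is unique. It is unique if, for some $K$, the function $F+Kz$ is weakly increasing in $z$ for all $c$ near $1$.
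\item[(iii)] \emph{Lyapunov functional.} Let $F(c,\cdot)$ be strictly increasing for all $c<1$. Whenever $\cE(t)>0$, the upper right Dini derivative satisfies $D^+\cE(t)\le-\Lambda(\cE(t))<0$, where
\[
\Lambda(E)=\min\Bigl\{\bigl|a(c,z)-j(c,z)/\dbs(c)\bigr|:\ (c,z)\in\cK,\ |z-\bs(c)|=E\Bigr\}.
\]
\end{enumerate}
\end{theorem}

Learning thus converges globally in every game of Proposition~\ref{prop:members}. In a M\"obius game the quantity minimized in (iii) is $\varphi AE/(\bs-\mu)$. With $w=C-\mu$ this gives
\[
\Lambda(E)\ge\varphi_-E\,\min\{A(c)/w(c):w(c)\ge E\},
\]
which implies both Dini inequalities of BHH's Theorem~1(ii). Their rates therefore hold without (G1) and (G2).

\paragraph{Proof outline.}
Appendix~\ref{app:main} first bounds how fast subsolutions can rise and supersolutions can fall (Lemma~\ref{lem:onesided}). These bounds justify the flexible clock, and they show that a violation of comparison must begin with a small gap. For small gaps, continuity of $\varphi$ is enough (Lemma~\ref{lem:comparison}). Perron's method then gives existence. The two extremal solutions are monotone in time, and (A3) prevents their limits from having jumps.

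\section{Exact rates}

Let $\cW(t)$ be the supremum of $\cE(t)$ over feasible initial strategies. By Theorem~\ref{thm:main}(ii) it is attained at $b=\mu$ or $b=C$, and it tends to $0$. When $A$ vanishes at the top type, we use the following local condition.

\begin{assumption}\label{ass:power}
We have $\mu(c)=c$ and case (a) of (A2). There are $p\ge1$ and $\kappa>0$ such that, as $v\to0$ and uniformly in $c\le z'<z\le1$,
\[
\frac{a(c,z)}{v^p}\to\kappa,\qquad v\,\frac{F(c,z)-F(c,z')}{z-z'}\to p .
\]
\end{assumption}

For the games of Proposition~\ref{prop:members}(b) with $Q=(\int_c^1f)^{n-1}$, this holds with
\[
p=n-1,\qquad\kappa=\varphi(1,1)\,f(1)^{n-1}\,\Upsilon'(0)\,D(1).
\]
Indeed, with $P=\Upsilon((z-c)D)$ we have $a=\varphi QP_z$ and $F=(q/Q)P/P_z$. Moreover $vq/Q\to n-1$ and $(P/P_z)_z=1-PP_{zz}/P_z^2\to1$.

\begin{theorem}[Exact rates]\label{thm:rates}
Let Assumption~\ref{ass} hold and let $\varphi$ be any weight. In each case below the rest point is unique.
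\begin{enumerate}
\item[(a)] \emph{Finite time.} If $A(1,C)>0$, then $\cW(t)=0$ for all large $t$.
\item[(b)] \emph{Exponential rate.} If Assumption~\ref{ass:power} holds with $p=1$, then $t^{-1}\log\cW(t)\to-4\kappa$. Also $t^{-1}\log\cE(t)\to-4\kappa$ for every feasible $b$ that has a left derivative $b'(1)\ne\frac12$.
\item[(c)] \emph{Algebraic rate.} Let Assumption~\ref{ass:power} hold with $p>1$. For $u\in[0,1]$ there is a unique continuous $H_u:[0,\infty)\to[0,1]$, of class $C^1$ and below $1$ on $(0,\infty)$, such that
\begin{equation}\label{eq:profile}
\bigl(H_u+(p-1)sH_u'\bigr)^+\,(1+H_u')^+=p\,(1-H_u)\quad(s>0),\qquad H_u(0)=u .
\end{equation}
For every feasible $b$ with left derivative $b'(1)=u$,
\[
\lim_{t\to\infty}(\kappa t)^{1/(p-1)}\cE(t)=\Gamma_p(u):=\sup_{s>0}\,s^{1/(p-1)}\Bigl|H_u(s)-\frac p{p+1}\Bigr| .
\]
This constant is finite, and it is positive unless $u=p/(p+1)$. In particular $(\kappa t)^{1/(p-1)}\cW(t)\to\max\{\Gamma_p(0),\Gamma_p(1)\}$.
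\end{enumerate}
\end{theorem}

Part (a) covers all-pay auctions, where $A\equiv1$. It also covers first-price auctions with a binding reserve price, where the marginal participant wins with probability $Q(1)>0$. In (b) and (c), the distribution, the utility, the demand and the metric enter only through $\kappa$. BHH computed the exponent $4$ for one trajectory, complete pooling in the uniform duopoly. Part (b) shows that this example gives the general law.

\paragraph{Proof idea.}
Errors travel from high types to low types, so the top type determines the long run. Appendix~\ref{app:rates} builds a barrier for each regime. For (c), the barrier confines the leading error to types with $v$ of order $t^{-1/(p-1)}$. On that scale the solution converges to a self-similar solution with profile $H_u$.

\section{The equilibrium gap}

The \emph{gap} of a strictly increasing strategy is the supremum, over types and feasible actions, of the gain from deviating when all rivals use the strategy. A symmetric Bayes--Nash equilibrium has gap zero.

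A \emph{concave game} has a strictly increasing anchor and the payoff $P(c,z)Q(x(z))$, where $Q$ is an allocation, $P$, $P_z$ and $P_{zz}$ are continuous on $\cK$, and
\[
P(c,\mu(c))=0,\qquad0<m_-\le P_z\le m_+,\qquad P_{zz}\le0 .
\]
Then $A=QP_z$ and $J=qP$ satisfy Assumption~\ref{ass}, and $F$ increases in $z$. By Theorem~\ref{thm:main}(i), ties have probability zero at every positive time. The allocation games of BHH are the case $m_-=m_+$. Risk-averse first-price auctions have $m_-=\Upsilon'(1)$ and $m_+=\Upsilon'(0)$.

\begin{theorem}[Equilibrium]\label{thm:gap}\leavevmode
\begin{enumerate}
\item[(a)] In the games of Proposition~\ref{prop:members}(b) and (c), and in concave games with $m_-=m_+$, the rest point is a symmetric Bayes--Nash equilibrium.
\item[(b)] In a concave game, every solution satisfies, for all $t>0$ and all $c$,
\begin{equation}\label{eq:weighted}
-\frac{4R^2}{\varphi_-m_-t}\le Q(c)\bigl(\beta(t,c)-\bs(c)\bigr)\le\frac{R^2}{4\varphi_-m_-t}.
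\end{equation}
If $\bs$ is an equilibrium, the gap of $\beta(t,\cdot)$ is at most $\dfrac{17\,m_+R^2}{4\,m_-\varphi_-t}$.
\item[(c)] For every $t\ge1$ there is a risk-neutral first-price auction with two players and $R=1$ in which, for $\varphi\equiv1$ and $b\equiv1$, the gap at time $t$ exceeds $1/(1400\,t)$.
\end{enumerate}
\end{theorem}

Part (a) is classical and is included for completeness. Part (b) is consistent with the slow rates of Theorem~\ref{thm:rates}(c) because the types that learn slowly rarely win.

\paragraph{Proof idea.}
Appendix~\ref{app:gap} defines barriers $Z$ implicitly, by $Q(Z-\bs)=\Theta(t,Z)$. The allocation then cancels from the barrier inequality, which reduces to a condition on $\Theta$ alone.

\section{Conclusion}

In threshold pricing games, whether symmetric gradient learning converges globally is decided by an ordinary differential equation, and the metric plays no part. Its asymptotic speed is decided by one type. In concave games with an equilibrium rest point, incentives to deviate vanish at the rate $1/t$ even when strategies converge much more slowly. It remains open whether a discrete algorithm attains this bound with a number of rounds that is independent of the distribution.

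\appendix

\section{Proofs for Section~\ref{sec:model}}\label{app:model}

\begin{proof}[Proof of Proposition~\ref{prop:members}]
(a) Take $L=\max B$ and $\bar z\equiv C+1$.

(b) Put $P=\Upsilon((z-c)D)$ and $\xi=-D'/D$, so that $\xi$ is $C^1$, nonnegative and weakly increasing. Then $A=QP_z$ and $J=qP$, with
\[
P_z=\Upsilon'\bigl((z-c)D\bigr)\,D(z)\,\bigl(1-(z-c)\xi(z)\bigr).
\]
Case (a) of (A2) and the Lipschitz bounds are clear. On the compact set $\{P_z\le0\}$ we have $z>c$, so $P$ is bounded away from zero there. Hence $P_z+LP\ge0$ for large $L$, which completes (A1). Extend $\xi$ to a weakly increasing $C^1$ function that is positive on $(1,\infty)$. The equation $(z-c)\xi(z)=1$ has a unique root $\bar z(c)>c$, which is $C^1$ and increasing by the implicit function theorem. This gives (A3). For $z<\bar z(c)$,
\begin{equation}\label{eq:ratio}
\frac P{P_z}=\frac{(\Upsilon/\Upsilon')\bigl((z-c)D(z)\bigr)}{D(z)\bigl(1-(z-c)\xi(z)\bigr)} .
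\end{equation}
The numerator is nonnegative and strictly increasing in $z$, and the denominator is positive and weakly decreasing. So $F$ is strictly increasing.

(c) Here $A\equiv1$ and $J=(1-c)q(c)$, so Assumption~\ref{ass} holds with case (b) of (A2). Given $b$, extend it by $b(0)$ to negative types and put
\[
\mu(c)=\int_0^1b\bigl(c-s(1-c)\bigr)\,ds-\int_c^1(1-s)q(s)\,ds .
\]
The first term is continuous, weakly increasing, at most $b$, and equal to $1$ at $c=1$. On $[0,1)$ it equals $(1-c)^{-1}\int_{2c-1}^cb$, so it is $C^1$ there.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Fix $M\ge1$ with $|a|,j\le M$ on $\cK$, and write $N[Z]=N(c,Z,Z_t,Z_c)$. We use four standard facts.

\begin{enumerate}
\item[(S1)] \emph{Stability} \citep[Proposition~3.7, Lemma~4.2, Section~6]{CIL}. The upper semicontinuous envelope of a supremum of subsolutions is a subsolution. The upper and lower half-relaxed limits of a sequence of solutions are a subsolution and a supersolution, also when $a$ and $j$ vary and converge uniformly. When variables are doubled with a quadratic penalty that tends to infinity, maximizers converge along a subsequence, together with the function values, to a maximizer of the undoubled problem.

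\item[(S2)] \emph{Barriers.} Let $Z$ be continuous with $\mu\le Z\le C$. It is a supersolution if it is $C^1$ with $N[Z]\le0$ on $\cD\cap\{Z<C\}$. It is a subsolution if it is $C^1$ with $N[Z]\ge0$ on $\cD\cap\{Z>\mu\}$. On these sets this follows from monotonicity of $N$ in $u$, which handles tests at $c=0$. Where $Z=C$, a test from below has $\psi_c\le0$. Where $Z=\mu$, a test from above also tests $\mu$, which is a subsolution by (A2). To \emph{clip} a function means to project it onto $[\mu(c),C]$.

\item[(S3)] \emph{Restriction.} A solution restricted to the types $[c_0,1]$ is a solution of the problem on that interval. To check a test at $c_0$, make the extremum strict and add $\eta/(c-c_0)$ to a test from above, or subtract it from a test from below. Then use monotonicity of $N$ in $u$ and let $\eta\to0$. The penalty $\eta/(T-t)$ treats a terminal time $T$ in the same way.

\item[(S4)] \emph{One variable.} Let $y$ be lower semicontinuous on $[0,d)$, and let all tests from below, including those at $0$, have nonpositive slope. Then $y$ is weakly decreasing. Otherwise, for small $\eta>0$, the function $y-\eta c$ would attain its minimum over some $[0,c_2]$ to the left of $c_2$. For continuous $y$ the tests at $0$ can be omitted, as in (S3). Applying this to $y-\int f(s,y(s))\,ds$ and its reflections shows that a continuous viscosity solution of $y'=f(s,y)$, with $f$ continuous, is classical under either sign convention.
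\end{enumerate}

\begin{lemma}[One-sided estimates]\label{lem:onesided}
Let $U$ be a subsolution and $V$ a supersolution. Let $t,h\ge0$ with $t+h>0$, and let $0\le\ell\le c\le1$.
\begin{enumerate}
\item[(a)] $U(t+h,c-\ell)\le U(t,c)+Mh$.
\item[(b)] Let $(c_*,z_*)\in\cK$ with $z_*>\mu(c_*)$, let $a_*,j_*$ be the coefficients there, and let $0<\eta<j_*$. There is $r>0$ such that, if $|c-c_*|,|z-z_*|,h,\ell\le r$ and $U(t,c)\le z$, then
\[
U(t+h,c-\ell)\le z+(a_*+\eta)h-2\sqrt{(j_*-\eta)h\ell}.
\]
\item[(c)] For $0<\sigma\le1$,
\[
V(t+h,c)\ge\min_{x\in[c,1]}\{V(t,x)-\sigma(x-c)\}-3Mh/\sigma .
\]
In particular $V(t+h,c)\ge\min_{[c,1]}V(t,\cdot)-4M\sqrt h$ for $h\le1$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: an inequality along segments.} Let $c<1$, $c_s=c-s\ell$ and $\omega_s=(t+sh,c_s)$ for $s\in[0,1]$. Let $z$ and $k$ be numbers with $U(\omega_0)\le z$ and $z+sk\ge\mu(c_s)$ for all $s$. Suppose that
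\begin{equation}\label{eq:segment}
ah-2\sqrt{jh\ell}\le k\quad\text{at }(c_s,U(\omega_s))\text{ whenever }U(\omega_s)>z+sk .
\end{equation}
We claim that $U(\omega_1)\le z+k$. If not, $U(\omega_s)-z-s(k+\eta')$ has a positive maximum for some $\eta'>0$. Maximize
\[
U(\omega)-z-s(k+\eta')-|\omega-\omega_s|^2/(2\iota)
\]
over $\omega$ and $s$. As $\iota\to0$ along a subsequence, $s\to\bar s$, $\omega\to\omega_{\bar s}$ and $U(\omega)\to U(\omega_{\bar s})>z+\bar sk$. In particular $\bar s>0$. So eventually $\omega\in\cD$, the value $U(\omega)$ lies above the anchor, and $(\tau,u)=(\omega-\omega_s)/\iota$ satisfies $u>0$ and $\tau\le a-j/u$. Since $s>0$, the derivative in $s$ at the maximum is nonnegative. Hence
\[
k+\eta'\le\tau h-u\ell\le ah-jh/u-u\ell\le ah-2\sqrt{jh\ell}.
\]
In the limit this contradicts \eqref{eq:segment}.

\emph{Step 2: parts (a) and (b).} Part (a) is trivial for $c=1$. Otherwise take $z=U(t,c)$ and $k=Mh$ in Step~1. For (b) take $k=(a_*+\eta)h-2\sqrt{(j_*-\eta)h\ell}$. If $r$ is small, then $c<1$ and $z+sk>\mu(c_s)$. By (a), a point tested in \eqref{eq:segment} has $z+sk<U(\omega_s)\le z+Mh$. It is therefore close to $(c_*,z_*)$, and \eqref{eq:segment} holds by continuity.

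\emph{Step 3: part (c).} Let $m$ be the minimum in (c), and let $\eta>0$. By lower semicontinuity there is a weakly increasing $\chi\in C^1$, equal to $m-\eta$ on $[c,1]$, with $\chi(x)+\sigma(x-c)\le V(t,x)$ on $[0,1]$. Put
\[
\psi(s,x)=\chi(x)+\sigma(x-c)-3M(s-t)/\sigma\qquad(s\ge t).
\]
Then $V\ge\psi$ for $s=t$, for $x=1$ and for large $s$. A negative minimum of $V-\psi$ would thus be a tested point, with $N\ge\sigma(3M/\sigma-M)-M>0$. This is impossible, so $V\ge\psi$. Let $\eta\to0$, and take $\sigma=\sqrt h$ for the last claim.
\end{proof}

\begin{lemma}[Comparison]\label{lem:comparison}
If $U$ is a subsolution, $V$ is a supersolution and $U(0,\cdot)\le V(0,\cdot)$, then $U\le V$.
\end{lemma}

\begin{proof}
Fix $\eps\in(0,1)$, put $I=[1-\eps,1+\eps]$, and let $\hat U(t,c)=\inf_{\theta\in I}U(\theta t,c)$. This function is upper semicontinuous, lies between $\mu$ and $C$, and equals $U$ at $t=0$.

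\emph{Step 1: $\hat U$ is a subsolution at every speed in $I$.} Let $\psi$ touch $\hat U$ from above at $(t,c)\in\cD$, with gradient $(\tau,u)$ and value $z_*>\mu(c)$. We show that
\begin{equation}\label{eq:flex}
u>0\quad\text{and}\quad\tau\le\theta\,(a_*-j_*/u)\quad\text{for all }\theta\in I,
\end{equation}
where $a_*$ and $j_*$ are evaluated at $(c,z_*)$. Fix $\theta\in I$, $\lambda\ge0$ and $\eta\in(0,j_*)$. For small $h>0$ there is $t'\in(t-h)I$ with
\[
U(t',c+\lambda h)\le z:=\psi(t-h,c+\lambda h)+h^2 .
\]
Since $t'+\theta h\in tI$, Lemma~\ref{lem:onesided}(b) gives
\[
z_*\le U(t'+\theta h,c)\le z+(a_*+\eta)\theta h-2h\sqrt{(j_*-\eta)\theta\lambda}.
\]
Subtract $z$, divide by $h$, and let $h\to0$ and then $\eta\to0$. We obtain $\tau-\lambda u\le\theta a_*-2\sqrt{\theta j_*\lambda}$ for all $\lambda\ge0$. Large $\lambda$ forces $u>0$, and $\lambda=\theta j_*/u^2$ gives \eqref{eq:flex}.

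\emph{Step 2: a violation begins with a small gap.} Let $m(t)=\max_c(\hat U-V)(t,c)$. Then $m\ge0$, because both functions equal $C$ at $c=1$, and $m(0)=0$. Lemma~\ref{lem:onesided}(a) gives $\hat U(t+h,c)\le\hat U(t,x)+2Mh$ for all $x\ge c$ and $h>0$. Choosing $x$ to minimize $V(t,\cdot)$ on $[c,1]$ and using part (c), we get
\begin{equation}\label{eq:nojump}
m(t+h)\le m(t)+6M\sqrt h\qquad(0<h\le1).
\end{equation}
Suppose that $m\not\equiv0$, and let $t_0=\inf\{t:m(t)>0\}$. By \eqref{eq:nojump}, $m(t_0)=0$. Since $\varphi$ is uniformly continuous and bounded below, there is $\delta_0>0$ such that
\begin{equation}\label{eq:theta}
\theta=\frac{\varphi(c,z_2)}{\varphi(c,z_1)}\,\e^{(L+1)(z_1-z_2)}\in I\qquad\text{whenever }0\le z_1-z_2\le\delta_0 .
\end{equation}
Put $K=\varphi_+\bigl((L+1)\e^{(L+1)R}\max|A|+L\bigr)$. By \eqref{eq:nojump} there is $t_1\in(t_0,t_0+1/K)$ with $m\le\delta_0$ on $[t_0,t_1]$. Let
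\[
\zeta(t)=\frac1{t_1-t}\,\max_{s\in[t_0,t_1]}(t_1-s)\,m(s)>0 .
\]
The maximum of $\hat U-V-\zeta$ over $[t_0,t_1)\times[0,1]$ is then zero.

\emph{Step 3: doubling the variables.} Maximize
\[
\hat U(t,c)-V(t',c')-\zeta(t)-\frac{(t-t')^2+(c-c')^2}{2\iota}
\]
over $t\in[t_0,t_1)$, $t'\in[t_0,t_1]$ and $c,c'\in[0,1]$. As $\iota\to0$ along a subsequence, both points tend to a maximizer $(\bar t,\bar c)$ of $\hat U-V-\zeta$. The values of $\hat U$ and $V$ tend to $z_1=\hat U(\bar t,\bar c)$ and $z_2=V(\bar t,\bar c)$. The gap $\delta=z_1-z_2=\zeta(\bar t)$ lies in $(0,\delta_0]$. Hence $\bar t>t_0$, $\bar c<1$ and $z_1>\mu(\bar c)$.

Take $\theta$ from \eqref{eq:theta} at $(\bar c,z_1,z_2)$, and put $(\tau,u)=(t-t',c-c')/\iota$. For small $\iota$, \eqref{eq:flex} applies with the gradient $(\tau+\zeta'(t),u)$ and gives $u>0$. The supersolution inequality then applies with $(\tau,u)$. Subtracting,
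\begin{equation}\label{eq:double}
\zeta'(t)\le\theta a(c,\hat U)-a(c',V)-\frac{\theta j(c,\hat U)-j(c',V)}u .
\end{equation}
The numerator tends to $\varphi(\bar c,z_2)\bigl(\e^{(L+1)\delta}J(\bar c,z_1)-J(\bar c,z_2)\bigr)$. This is positive by (A1), because $J(\bar c,z_1)>0$. So the fraction can be dropped from \eqref{eq:double} for small $\iota$, and in the limit
\[
K\delta<\frac\delta{t_1-\bar t}=\zeta'(\bar t)\le\varphi(\bar c,z_2)\bigl(\e^{(L+1)\delta}A(\bar c,z_1)-A(\bar c,z_2)\bigr)\le K\delta .
\]
This contradiction proves $\hat U\le V$.

\emph{Step 4: removing the flexible clock.} Fix $t>0$ and $c$, let $\eps t\le1$, and put $s=t/(1+\eps)$. Every time in $sI$ lies in $[t-2\eps t,t]$. By Lemma~\ref{lem:onesided}(a), $U(t,c)\le\hat U(s,x)+2M\eps t$ for all $x\ge c$. Step~3 and Lemma~\ref{lem:onesided}(c) give
\[
U(t,c)\le\min_{[c,1]}V(s,\cdot)+2M\eps t\le V(t,c)+4M\sqrt{\eps t}+2M\eps t .
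\]
Let $\eps\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{(i) Step 1: existence and uniqueness.} Uniqueness follows from Lemma~\ref{lem:comparison}. For existence we use Perron's method \citep{Ishii}. Let $\mathcal S$ be the set of subsolutions with $U(0,\cdot)\le b$. By (S2) it contains
\[
\max\{\mu(c),\ \chi(c)-\sigma v-2Mt/\sigma\}
\]
for every $\sigma\in(0,1]$ and every weakly increasing $C^1$ function $\chi\le b$. By Lemma~\ref{lem:onesided}(a), all its members lie below $b+Mt$. Let $W$ be the upper semicontinuous envelope of $\sup\mathcal S$, and let $W_*$ be the lower semicontinuous envelope of $W$. These bounds and (S1) give $W\in\mathcal S$ and $W_*(0,\cdot)\ge b$.

Suppose that $\psi$ touches $W_*$ from below at $\omega_0\in\cD$ with $N[\psi]>0$ there. Then $\psi_c>0$, so $W_*(\omega_0)<C$. Put $\tilde\psi=\psi+r^2/4-|\omega-\omega_0|^2$ on the ball of radius $r$ about $\omega_0$. For small $r$ we have $\tilde\psi<C$, and $N[\tilde\psi]>0$ wherever $\tilde\psi\ge\mu$. Moreover $\tilde\psi<W$ outside the ball of radius $r/2$. Replacing $W$ by $\max\{W,\tilde\psi\}$ on the ball gives a member of $\mathcal S$ that exceeds $W$ at some point near $\omega_0$, a contradiction. So $W_*$ is a supersolution. Comparison gives $W=W_*$, and $\beta=W$ is a solution from $b$. Lemma~\ref{lem:onesided}(a) with $h=0$ shows that $\beta(t,\cdot)$ is weakly increasing.

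\emph{Step 2: no pooling.} Let $\mu$ be strictly increasing and $t>0$. Suppose that $\beta(t,\cdot)=z_0$ on a maximal interval $[c_1,c_2]$ with $c_1<c_2$. Then $z_0\ge\mu(c_2)>\mu(c_1)$. Apply Lemma~\ref{lem:onesided}(b) at $(c_1,z_0)$, with a small fixed $\ell\in(0,c_2-c_1]$ and $z=\beta(t-h,c_1+\ell)$. It gives $k>0$ such that
\[
\beta(t-h,c_2)\ge\beta(t-h,c_1+\ell)\ge z_0+k\sqrt h\qquad\text{for all small }h>0 .
\]
In particular $z_0<C$ and $c_2<1$. Put $\sigma=12M\sqrt h/k$ and $d=\min\{1-c_2,\,k^2/(24M)\}$. For small $h$,
\[
\beta(t-h,x)-\sigma(x-c_2)\ge z_0+\tfrac12k\sqrt h\qquad(c_2\le x\le1).
\]
For $x\le c_2+d$ this follows from the previous display. For larger $x$ it follows from $\beta(t-h,c_2+d)\to\beta(t,c_2+d)>z_0$. Since $3Mh/\sigma=k\sqrt h/4$, Lemma~\ref{lem:onesided}(c) gives $\beta(t,c_2)>z_0$, a contradiction.

\emph{(ii) Step 1: monotone limits.} By comparison, $\beta^-\le\beta\le\beta^+$ for every solution $\beta$. Comparing $\beta^\pm$ with their own time shifts shows that $\beta^+$ decreases and $\beta^-$ increases in $t$. Let $\gamma$ be either pointwise limit. It is weakly increasing, and continuous at $1$ because $\mu\le\gamma\le C$. Let $\overline\gamma$ and $\underline\gamma$ be its upper and lower semicontinuous envelopes. By monotonicity in $c$, they are the half-relaxed limits of the time shifts of the solution. By (S1) they are a stationary subsolution and supersolution.

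\emph{Step 2: the limits are rest points.} Suppose that $\overline\gamma-\bar z$ has a nonnegative maximum. It is attained at some $c<1$, since $\bar z(1)>C$. There $a\le0<j$, so testing with $\bar z$ gives $N=-j<0$, a contradiction. Hence $\overline\gamma<\bar z$.

For each $d<1$, the function $F(c,\underline\gamma(c))$ is therefore bounded on $[0,d]$, say by $K$. Tests of $\underline\gamma$ from below have slope at most $K$ there, so $\underline\gamma-Kc$ is weakly decreasing by (S4). As $\underline\gamma$ is weakly increasing, it is continuous. Thus $\gamma=\underline\gamma=\overline\gamma$. At interior points all test slopes are nonnegative, so $\gamma'=F(c,\gamma)$ holds in the viscosity sense. By (S4) it holds classically, and by continuity also at $c=0$. So $\gamma$ is a rest point, and the convergence is uniform by Dini's theorem.

Every rest point is a stationary solution by (S2). It therefore lies between $\gamma^-$ and $\gamma^+$, and the stated equivalence follows.

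\emph{Step 3: slopes and uniqueness.} Let $\gamma$ be a rest point, so that $\gamma\le\gamma^+<\bar z$. If $\gamma'(c_0)=0$ for some $c_0<1$, then case (a) of (A2) holds and $\gamma(c_0)=\mu(c_0)$. On each $[c_0,d]$ with $d<1$ there is a constant $K$ with
\[
0\le\gamma'\le K(\gamma-\mu)\le K\bigl(\gamma-\gamma(c_0)\bigr).
\]
By Gr\"onwall's inequality $\gamma$ is constant on $[c_0,1]$, which contradicts $\mu(c_0)<C$.

Under the last hypothesis of (ii), $y=\gamma^+-\gamma^-\ge0$ satisfies $(\e^{Kc}y)'\ge0$ near $1$, and $y(1)=0$. So $y$ vanishes near $1$. It vanishes everywhere because $F$ is locally Lipschitz in $z$.

\emph{(iii)} Put $G^*(c,z)=a-j/\dbs(c)$, which is continuous for $c<1$. It equals $a(1-F/\dbs)$ for $z<\bar z(c)$ and is negative otherwise. So it has the sign of $\bs(c)-z$. Let $E=\cE(t)>0$. The set defining $\Lambda(E)$ is nonempty, compact and avoids $c=1$, so $\Lambda(E)>0$.

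Fix $\lambda\in(0,\Lambda(E))$. By compactness there is $\eta\in(0,E)$ such that $|G^*|\ge\lambda$ whenever $E-\eta\le|z-\bs(c)|\le E$. Let $e(s)=E-\eta(1-\e^{-\lambda s/\eta})$, so that $0\le-e'\le\lambda$. By (S2), the clipped shifts $\bs+e(s)$ and $\bs-e(s)$ are a supersolution and a subsolution. Comparison gives $\cE(t+s)\le e(s)$, and hence $D^+\cE(t)\le-\lambda$.
\end{proof}

\section{Proof of Theorem~\ref{thm:rates}}\label{app:rates}

In (a), $F$ is uniformly Lipschitz in $z$ near $c=1$. Under Assumption~\ref{ass:power} it is increasing there. So the rest point is unique, and $\cW(t)\to0$.

Fix $0<\delta<\min(\bar z-\bs)$. The \emph{tube} is the set of $(c,z)\in\cK$ with $c<1$ and $|z-\bs(c)|\le\delta$. For $Z=\bs+y$ in the tube with $y\ne0$, define $\varrho$ by $F(c,Z)=\dbs+\varrho y$. If $y_t=-\lambda y$ and $y_c=-ky$ at a point, then $j=aF$ gives
\begin{equation}\label{eq:bracket}
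Z_c(a-Z_t)-j=-y\,\Delta,\qquad\Delta=a\,(k+\varrho)-\lambda Z_c .
\end{equation}
Suppose that $Z_c>0$. If $\Delta\ge0$, then $N[Z]\le0$ for $y>0$ and $N[Z]\ge0$ for $y<0$. If $\Delta\le0$, the two conclusions are exchanged.

\begin{proof}[Proof of (a)]
\emph{Idea.} The barrier is a front that sweeps through the actions at constant speed and leaves no error behind.

In the tube, $a\ge a_0>0$ and $|\varrho|\le K/2$ for some constants. Let $\eps=\min\{\delta,1\}$ and $\chi(s)=(s^+)^2/(1+s^2)$, and put
\[
y=\eps\,\e^{-Kc}\,\chi\bigl(C+1-\tfrac12a_0t-\bs(c)\bigr),\qquad\vartheta=\eps\,\e^{-Kc}\chi'\in[0,1],
\]
with $\chi'$ evaluated at the same argument. For $Z=\bs+y\le C$,
\[
Z_c=(1-\vartheta)\dbs-Ky\le(1-\vartheta)F(c,Z),\qquad a-Z_t\le(1+\vartheta)a ,
\]
so $N[Z]\le-\vartheta^2j\le0$. For $Z=\bs-y\ge\mu$,
\[
Z_c=(1+\vartheta)\dbs+Ky\ge(1+\vartheta)F(c,Z),\qquad a-Z_t\ge(1-\vartheta/2)a ,
\]
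so $N[Z]\ge0$, because $(1+\vartheta)(1-\vartheta/2)\ge1$. At $t=0$ we have $y\ge\eps\e^{-K}/2$. Start both clipped barriers at a time when $\cW$ is below this number. After a further time $2(R+1)/a_0$, both equal $\bs$.
\end{proof}

For (b) and (c) we need the rest point near the top type. Assumption~\ref{ass:power} with $z'=c$ gives
\begin{equation}\label{eq:corner}
F=(p+o(1))\,\frac{z-c}v,\qquad j=(\kappa p+o(1))\,v^{p-1}(z-c).
\end{equation}
As a function of $v$, the markup $m=\bs-c\in[0,v]$ satisfies $m'=1-F$. Hence $(v^pm)'=(1+o(1))v^p$. It follows that $m\sim v/(p+1)$ and $\dbs\to p/(p+1)$. So there are constants with $0<u_-\le\dbs\le u_+$ on $[0,1)$ and $u_-<1$. In the tube, $a\ge a_0v^p$ for some $a_0>0$. Moreover $v\varrho\to p$ uniformly as $v\to0$, and $\varrho$ is bounded where $v$ is bounded away from zero.

\begin{proof}[Proof of (b)]
\emph{Step 1: solutions enter every cone about $\bs$.} Let $0<\eps\le1$ and $\eta=\eps/4$. Consider the lines $Z=1-u(t)v$ with
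\[
u(t)=\tfrac12\pm\bigl(\eta+(\tfrac12-\eta)\e^{-\kappa\eta t}\bigr).
\]
They start at $\mu$ and at $C$. We have $|2u-1|\ge2\eta$ and $|u'|\le\kappa\eta$. By \eqref{eq:corner},
\[
N[Z]=\kappa v\bigl(2u-1+uu'/\kappa+o(1)\bigr)
\]
has the sign of $2u-1$ for $0<v\le v_0$, where $v_0$ does not depend on $t$. By (S3) and comparison, the two lines enclose every solution on $v\le v_0$. Decrease $v_0$ so that $|\bs-(1-v/2)|\le\eta v$ there. Using $\cW\to0$ on $v\ge v_0$, we find a time at which every solution satisfies $|\beta-\bs|\le\eps v$ for all types.

\emph{Step 2: upper bound.} Let $0<\lambda<4\kappa$ and $y=\pm\eps\,\e^{-\lambda t}v\,\e^{Kv}$ with $K\ge0$. In \eqref{eq:bracket},
\[
\Delta=\bigl[a\,(1/v+\varrho)-\lambda\dbs\bigr]+aK-\lambda y_c .
\]
The square bracket is bounded in the tube and tends to $2\kappa-\lambda/2>0$ as $v\to0$. For large $K$, its sum with $aK$ is therefore at least a positive constant throughout the tube. Since $|y|,|y_c|\le\eps(1+K)\e^K$, a small $\eps$ gives $|y|\le\delta$, $Z_c>0$ and $\Delta\ge0$. Start the clipped barriers at the time given by Step~1. Then $\cW(t)=O(\e^{-\lambda t})$.

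\emph{Step 3: lower bound.} Let $\lambda>4\kappa$ and $y=\pm\eps\,\e^{-\lambda t}v$. The square bracket now has a negative limit. For small $\eps$ and $v_0$ we thus have $\Delta\le0$, $Z_c>0$ and $c\le Z\le1$ on $v\le v_0$. There $\bs+|y|$ is a subsolution and $\bs-|y|$ is a supersolution. If $b'(1)\ne\frac12$, then after decreasing $\eps$ and $v_0$ we have either $b\ge\bs+\eps v$ or $b\le\bs-\eps v$ on $v\le v_0$. Comparison gives $\cE(t)\ge\eps v_0\e^{-\lambda t}$. The choice $b\equiv1$ gives the same bound for $\cW$.
\end{proof}

\begin{proof}[Proof of (c)]
\emph{Step 1: a tail bound.} Put $\nu=u_-/4$ and $\sigma=(1+\nu)/(p-1)$. Since $2\nu<p$, there is $K\ge0$ with $\varrho\ge2\nu/v-K$ in the tube. For $t\ge t_0$ let
\[
y=\pm\eta\,(t_0/t)^\sigma\,v^{-\nu}\,\e^{Kv}.
\]
The clipped functions $\bs+y$ are continuous up to $c=1$. Where clipping is inactive we have $|y|\le v$, and hence
\[
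|y|^{1+\nu}\le\eta\,\e^K,\qquad v^{p-1}\ge\eta^{1/\sigma}t_0/t .
\]
Choose $\eta$ so small that the first inequality implies $|y|\le\delta$ and $K|y|\le\nu$. Then $|y_c|\le K|y|+\nu\le u_-/2$, so $0<Z_c\le2u_+$. In \eqref{eq:bracket} we have $k=K-\nu/v$ and $\lambda=\sigma/t$. Therefore
\[
\Delta\ge a_0\nu\,v^{p-1}-2u_+\sigma/t\ge\bigl(a_0\nu\,\eta^{1/\sigma}t_0-2u_+\sigma\bigr)/t .
\]
Choose $t_0$ so large that this is nonnegative and $\cW(t_0)\le\eta$. Comparison gives a constant $K'$ such that every solution satisfies
\begin{equation}\label{eq:tail}
|\beta(t,c)-\bs(c)|\le K'\,t^{-\sigma}v^{-\nu}\qquad(t\ge t_0).
\end{equation}

\emph{Step 2: the limit problem.} For $s,x\ge0$ and $0\le\Phi\le x$, consider
\begin{equation}\label{eq:limit}
\Phi_x^+\,(x^p+\Phi_s)^+=p\,x^{p-1}(x-\Phi),\qquad\Phi(0,x)=ux .
\end{equation}
On $x\le X$, the substitution $c=1-x/X$, $\beta=1-\Phi/X$ turns this into a M\"obius game, and we define solutions through it. By Theorem~\ref{thm:main}(i) and (S3), the solutions for different $X$ agree and define a unique continuous $\Phi$. The problem is invariant under $\Phi\mapsto r^{-1}\Phi(r^{1-p}s,rx)$. Hence $\Phi(s,x)=xH(sx^{p-1})$, where $H=\Phi(\cdot,1)$ is continuous and $H(0)=u$.

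A test function $\psi$ for $H$ at $s>0$ gives the test function $x\psi(sx^{p-1})$ for $\Phi$ at $(s,1)$. So the left side of \eqref{eq:profile} is at most the right side for tests from above, and at least the right side for tests from below. If $H(s)=1$, the constant test from above would give $1\le0$. Thus $H<1$ on $(0,\infty)$.

For $H<1$ and $s>0$, the left side of \eqref{eq:profile} increases from $0$ to $\infty$ in $H'$, strictly where it is positive. The equation is therefore equivalent to $H'=f(s,H)$, with $f$ continuous and decreasing in $H$. By (S4), $H$ is a classical solution. The distance between two solutions is weakly decreasing in $s$, so $H=H_u$ is the only one.

\emph{Step 3: rescaling.} For $r>0$ put
\[
\Phi_r(s,x)=\frac1r\Bigl(1-\beta\bigl(s/(\kappa r^{p-1}),\,1-rx\bigr)\Bigr).
\]
On $x\le X\le1/r$, this function solves \eqref{eq:limit} with $x^p$ replaced by $a/(\kappa r^p)$ and the right side replaced by $j/(\kappa r^p)$. By Assumption~\ref{ass:power} and \eqref{eq:corner}, these coefficients converge to those of \eqref{eq:limit} as $r\to0$, uniformly on $0\le\Phi\le x\le X$. The initial data converge uniformly to $ux$.

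By (S1) the half-relaxed limits are a subsolution and a supersolution of the limit problem. They take the initial value $ux$, because Lemma~\ref{lem:onesided}(a) and (c) hold with one constant $M$ for all small $r$. Comparison gives $\Phi_r\to\Phi$ locally uniformly.

\emph{Step 4: conclusion.} Take $r=(\kappa t)^{-1/(p-1)}$ and $s=1$. By Step~3 and $\dbs\to p/(p+1)$,
\[
\frac1r\,\bigl|\beta(t,1-rx)-\bs(1-rx)\bigr|\longrightarrow x\,\Bigl|H_u(x^{p-1})-\frac p{p+1}\Bigr|
\]
locally uniformly in $x$. By \eqref{eq:tail}, the left side is at most $K'\kappa^\sigma x^{-\nu}$, and so is its limit. The suprema over $x$ therefore converge, to the finite number $\Gamma_p(u)$. It is positive for $u\ne p/(p+1)$, because $H_u$ is continuous at $0$. Finally, $b=C$ and $b=\mu$ have $u=0$ and $u=1$.
\end{proof}

\section{Proof of Theorem~\ref{thm:gap}}\label{app:gap}

\begin{proof}[Proof of (a)]
Let $\Pi_c(x)$ be the payoff of type $c$ from the action $\bs(x)$ against $\bs$. The rest-point equation gives $\Pi_c'(x)=(c-x)q(x)$ in the all-pay auction. In a concave game with $m_-=m_+$ it gives $\Pi_c'(x)=m_+q(x)(\mu(c)-\mu(x))$. In Proposition~\ref{prop:members}(b), for $x<1$ and $z=\bs(x)>c$, it gives
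\[
(\log\Pi_c)'(x)=\dbs(x)\Bigl(\frac{P_z}P(c,z)-\frac{P_z}P(x,z)\Bigr).
\]
As in \eqref{eq:ratio}, $P_z/P$ is the product of $1-(z-c)\xi(z)$ and a positive factor. Both factors are weakly increasing in $c$, and the first is positive at $c=x$. So in all three cases $\Pi_c$ weakly increases up to $x=c$ and weakly decreases afterwards. An action below $\bs(0)$ does no better than $\bs(0)$; in the last case this uses $\bs(0)<\bar z(0)\le\bar z(c)$.
\end{proof}

\begin{proof}[Proof of (b)]
\emph{Step 1: implicit barriers.} Put $\omega=\varphi_-m_-$ and $k=\varphi P_z\ge\omega$, so that $a=kQ$ and $j=kQF$. Let $\rho=P/P_z$ and $Y(c,z)=Q(c)(z-\bs(c))$. Then $QF=q\rho$ and $\rho_z=1-PP_{zz}/P_z^2\ge1$. Hence
\[
-Y_c=q\,\bigl(z-\bs+\rho(c,\bs)\bigr)
\]
is at most $QF(c,z)$ for $z\ge\bs$, and at least $QF(c,z)$ for $z\le\bs$.

Let $Z(t,c)$ solve $Y(c,Z)=\Theta(t,Z)$, with $d=Q-\Theta_z>0$. Then $Z_c=-Y_c/d$ and $Z_t=\Theta_t/d$, so
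\[
a-Z_t=kd-(\Theta_t-k\Theta_zd)/d .
\]
Since $(QF/d)\cdot kd=j$, we obtain
\begin{equation}\label{eq:Theta}
\begin{aligned}
Z\ge\bs,\quad\Theta_t\ge k\Theta_zd\quad&\Longrightarrow\quad N[Z]\le0,\\
Z\le\bs,\quad\Theta_t\le k\Theta_zd\quad&\Longrightarrow\quad N[Z]\ge0 .
\end{aligned}
\end{equation}

\emph{Step 2: upper bound.} Take $\Theta=(C-z)^2/(4\omega t)$. On $\cD$ the equation has a unique root $Z\in(\bs,C)$, which is $C^1$. Since $(C-Z)^2\le4\omega t\,Q(0)R$, it extends continuously by $C$ at $t=0$, and it also does so at $c=1$. We have $\Theta_z\le0$ and $d\ge-\Theta_z$, so $k\Theta_zd\le-\omega\Theta_z^2=\Theta_t$. By \eqref{eq:Theta}, $Z$ is a supersolution. Comparison gives $Y(c,\beta)\le Y(c,Z)\le R^2/(4\omega t)$.

\emph{Step 3: lower bound.} Put $s=2R/(\omega t)$ and $\Theta=-s\,(R+C-z)$, so that $\Theta_z=s$ and $d=Q-s$. Where $Q>s$ the root is
\[
Z=\bs-\frac{s\,(R+C-\bs)}{Q-s}.
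\]
Set $Z=-\infty$ elsewhere. If $Q\le2s$, then $Z\le\bs-R\le\mu$. So $\max\{\mu,Z\}$ is continuous and equals $\mu$ for small $t$. Where $Z>\mu$ we have $d>s$, and
\[
\Theta_t=\frac st\,(R+C-Z)\le\frac{2Rs}t=\omega s^2\le k\Theta_zd .
\]
By \eqref{eq:Theta} and comparison, $\beta\ge Z$. If $Q>2s$, this rearranges to $Q(\bs-\beta)\le s(R+C-\beta)\le2sR$. If $Q\le2s$, the bound $2sR$ is immediate. Since $2sR=4R^2/(\omega t)$, this proves \eqref{eq:weighted}.

\emph{Step 4: the gap.} Write $\beta=\beta(t,\cdot)$, which is continuous and strictly increasing. Let $\Pi^*=Q(c)P(c,\bs(c))\ge0$. A feasible action below $\beta(0)$ earns less than $\beta(0)$, so it suffices to consider feasible actions $\beta(x)$. We claim that
\[
Q(x)P(c,\beta(x))\le\Pi^*+m_+Q(x)\bigl(\beta(x)-\bs(x)\bigr)^+\le\Pi^*+\frac{m_+R^2}{4\omega t}.
\]
If $\bs(x)\ge\mu(c)$, the first inequality follows from the equilibrium property of $\bs$. Otherwise it follows from $P(c,\beta(x))\le m_+(\beta(x)-\mu(c))$. By \eqref{eq:weighted}, the type's own action earns at least $\Pi^*-4m_+R^2/(\omega t)$. The two losses add up to the stated bound.
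\end{proof}

\begin{proof}[Proof of (c)]
We slow down the pooling example of BHH. Define $u(s)\in[0,\frac12)$ by $s=\int_0^{u}r/(1-2r)\,dr$. Then $uu'=1-2u$, and $u=\frac14$ at $s_1=\frac14\log2-\frac18>0.048$. Put $\delta=s_1/t$, and choose a continuous positive cost density that equals $\delta$ on $[\frac12,1]$.

On these types $Q=A=\delta v$ and $J=\delta(z-c)$. At time $\tau$, the function $Z=1-u(\delta\tau)v$ satisfies $N[Z]=\delta v\,(2u-1+uu')=0$. By (S2), (S3) and uniqueness, $Z$ is the solution from $b\equiv1$ on $[\frac12,1]$. So $\beta(t,c)=1-v/4$ there.

Type $\frac34$ earns $\frac3{16}\cdot\frac\delta4$ from its own action and $\frac18\cdot\frac\delta2$ from the action of type $\frac12$. Its gain is $\delta/64=s_1/(64t)>1/(1400\,t)$.
\end{proof}

\end{document}
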